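# Near-optimal complexity bounds for trilevel optimization with a growing middle-level multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the trilevel stochastic gradient method requires the middle-level objective to be Lipschitz continuous and its reduced form to be strongly convex. We observe that no unconstrained problem satisfying the remaining hypotheses has both properties. We then drop the Lipschitz requirement on the middle-level objective and determine, up to logarithmic factors, the dimension-free cost of finding an $\epsilon$-stationary point. The upper-level objective remains Lipschitz, and all smoothness and strong convexity constants remain fixed.

The cost is $\epsilon^{-5}$ with exact derivatives. With unbiased, bounded-variance derivatives up to order three, two, or one, it is $\epsilon^{-11}$, $\epsilon^{-17}$, or $\epsilon^{-23}$, respectively. The lower bounds hold for all randomized algorithms, for suitable absolute values of the constants, and with a fixed quadratic middle-level objective. We also show how these exponents fall to $2$, $4$, $6$, and $8$ under a bound on the middle-level multiplier.

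## 1 Introduction

Trilevel optimization (TLO) models decisions that anticipate two nested responses, as in hyperparameter tuning for adversarially trained models [7, 13]. We consider the unconstrained problem

$$
\begin{aligned}
\min_x\ \ & f(x):=f_1\big(x,y(x),z(x,y(x))\big)\\
\text{s.t.}\ \ & y(x)=\operatorname*{argmin}_y\ \bar f(x,y):=f_2(x,y,z(x,y)),\\
& z(x,y)=\operatorname*{argmin}_z\ f_3(x,y,z).
\end{aligned}\tag{TLO}
$$

The upper-level (UL) function $f$ may be nonconvex. The reduced middle-level (ML) function $\bar f$ and the lower-level (LL) function $f_3$ are strongly convex in $y$ and $z$, respectively. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

Giovannelli, Kent, and Vicente [7] introduced the trilevel stochastic gradient (TSG) method for this problem. Their Theorem 3.1 and Remark 3.1 bound the average squared gradient norm by $\mathcal O(1/\sqrt I)$ after $I$ UL iterations, for a fixed number of ML steps. This amounts to $\epsilon^{-4}$ UL iterations and $\epsilon^{-8}$ LL steps. We ask how far these guarantees can be improved. The answer depends on one hypothesis, the Lipschitz continuity of $f_2$, which cannot hold as stated.

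### 1.1 Complexity of nested optimization in the literature

For smooth single-level problems, the optimal numbers of exact and stochastic gradients are of order $\epsilon^{-2}$ and $\epsilon^{-4}$ [2, 3]. For bilevel problems with a strongly convex lower level [6], the order $\epsilon^{-4}$ is attained with stochastic Hessians [5]. With stochastic gradients alone, $\epsilon^{-6}$ calls are necessary [8]. See [9] for an earlier bound in a different oracle model and [12] for higher smoothness.

**Condition numbers.** Chen, Ji, and Zhang [4] lengthen hard instances by using an ill-conditioned lower level to amplify the upper variable. The work closest to ours in technique is that of Zhang et al. [15]. They prove the first-order bilevel complexities $\tilde\Theta(\kappa^{7/2}\epsilon^{-2})$ and $\tilde\Theta(\kappa^{11}\epsilon^{-6})$ for exact and noisy oracles, where $\kappa$ is the condition number.

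We borrow the amplification idea from [4], and the use of a small scalar variable to carry hidden information from [8, 9]. From [15] we borrow the use of a hierarchy of scales whose coarse part lies in the upper objective. In those works, $\kappa$ is a parameter of the problem class. Here it is generated by a trilevel problem whose smoothness and convexity constants are all absolute.

**Three or more levels.** Deterministic methods appear in [13] and, for chains of implicit responses, in [14]. We know of no published lower bound for smooth stochastic TLO beyond those inherited from one or two levels. At fixed condition numbers, those bounds do not exceed $\epsilon^{-6}$.

### 1.2 Contributions of this paper

We show that the hypotheses of [7] are inconsistent (Proposition 3.1). We replace the Lipschitz continuity of $f_2$ by a bound of order $M\in[1,\infty]$ on $\nabla_zf_2$ along the optimal responses. Taking $M=\infty$ simply deletes the hypothesis.

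With $\kappa=\min\{M,1/\epsilon\}$, Theorems 3.1 and 3.2 give the following complexities up to logarithmic factors, under Assumptions 3.1–3.4 and with unrestricted dimension.

| Oracle | General $M$ | $M=\mathcal O(1)$ | $M=\infty$ |
|---|---|---|---|
| Exact | $\kappa^3\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-5}$ |
| Stochastic, order 3 (as in [7]) | $\kappa^7\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-11}$ |
| Stochastic, order 2 | $\kappa^{11}\epsilon^{-6}$ | $\epsilon^{-6}$ | $\epsilon^{-17}$ |
| Stochastic, order 1 | $\kappa^{15}\epsilon^{-8}$ | $\epsilon^{-8}$ | $\epsilon^{-23}$ |

Thus the count $\epsilon^{-8}$ of [7] improves to $\epsilon^{-4}$ if the multiplier is bounded, and is unattainable by any method if no bound is imposed. The main tool in the lower bound is a smooth binary search whose layers can be distributed between $f_1$ and $f_3$.

## 2 Trilevel optimization

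Throughout, $\|\cdot\|$ is the Euclidean norm or the induced multilinear operator norm. The symbols $\tilde{\mathcal O}$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$. We write $z(x)=z(x,y(x))$.

### 2.1 The middle-level multiplier

The ML problem minimizes $f_2$ subject to $\nabla_zf_3=0$. With $p=(y,z,\lambda)$, define its scaled Lagrangian and residual by

$$
\mathcal L(x,p)=\kappa^{-1}f_2(x,y,z)-\lambda^\top\nabla_zf_3(x,y,z),\qquad r=\nabla_p\mathcal L .
$$

The residual vanishes at $p(x)=(y(x),z(x),\lambda(x))$, where $\lambda(x)=\kappa^{-1}[\nabla^2_{zz}f_3]^{-1}\nabla_zf_2$. Implicit differentiation gives the trilevel adjoint gradient

$$
\nabla f(x)=\mathcal G(x,p(x)),\qquad 
\mathcal G:=\nabla_xf_1-\nabla^2_{xp}\mathcal L\,[\nabla^2_{pp}\mathcal L]^{-1}\nabla_pf_1. \tag{2.1}
$$

The Hessian of $\bar f$ contains the product of $\nabla_zf_2$ with the curvature of $z(x,y)$. A slope of order $\epsilon$ in $f$ can place all stationary points at distance $1/\epsilon$ from the start. At that distance, $\nabla_zf_2$ can have size $1/\epsilon$, and so can the condition number of the ML problem.

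### 2.2 A trilevel path-following method

Algorithm 1 combines normalized UL steps with inexact Newton steps on $r=0$. Between occasional refreshes, it updates the residual through derivative-vector products, as in the variance reduction scheme of [1]. Appendix C implements each step from oracle calls.

> **Algorithm 1 (Trilevel path following)**
>
> **Input:** step size $\alpha$, $x^0=0$, and $p^0$ within $\alpha$ of $p(0)$.
>
> **For** $i=0,1,2,\ldots$, with all derivatives evaluated at $(x^i,p^i)$:
>
> 1. If $\lceil\kappa^2\rceil$ divides $i$, recompute $\tilde r^i$ to within $\alpha/2$ of $r$.
> 2. Compute $\tilde g^i$ within $\epsilon/8$ of $\mathcal G$. If $\|\tilde g^i\|\le3\epsilon/4$, **return** $x^i$.
> 3. Set $d_x=-\alpha\tilde g^i/\|\tilde g^i\|$. Compute $d_p$ within $\alpha$ of $-[\nabla^2_{pp}\mathcal L]^{-1}\tilde r^i$.
> 4. Compute $\tilde r^{i+1}$ within $(\kappa\alpha)^2$ of $\tilde r^i+\nabla^2_{px}\mathcal L\,d_x+\nabla^2_{pp}\mathcal L\,d_p$.
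> 5. Set $(x^{i+1},p^{i+1})=(x^i+d_x,\,p^i+d_p)$.

## 3 Complexity analysis of the trilevel problem

### 3.1 Assumptions on the trilevel problem

Our first two assumptions are Assumptions 3.1–3.3 of [7], with common constants and without the Lipschitz continuity of $f_2$.

**Assumption 3.1 (Smoothness).** Each $f_i$ is $i$ times continuously differentiable. The maps $f_1$, $\nabla f_1$, $\nabla f_2$, $\nabla^2f_2$, $\nabla f_3$, $\nabla^2f_3$, and $\nabla^3f_3$ are $L$-Lipschitz.

**Assumption 3.2 (Strong convexity).** The function $f_3$ is $\mu$-strongly convex in $z$, and $\bar f$ is $\mu$-strongly convex in $y$.

The omission is forced by a trilevel version of the familiar conflict between bounded gradients and strong convexity [11].

**Proposition 3.1 (Inconsistency).** *Under Assumptions 3.1–3.2, $f_2$ is not Lipschitz continuous.*

**Proof.** The map $z(x,\cdot)$ is $(L/\mu)$-Lipschitz. If $f_2$ were Lipschitz, then $\bar f(x,\cdot)$ would grow at most linearly. A strongly convex function on the whole space grows at least quadratically. $\square$

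The next assumption controls the starting point and introduces $M$.

**Assumption 3.3 (Initial point and multiplier).** We have $f(0)-\inf f\le\Delta$, $\|\nabla f_2(0)\|\le L$, and $\|\nabla f_3(0)\|\le L$. Moreover, $\|\nabla_zf_2(x,y(x),z(x))\|\le LM$ for all $x$, where $M\in[1,\infty]$.

Lastly, we specify the information available to an algorithm.

**Assumption 3.4 (Oracle).** At a query point $(x,y,z)$, a *stochastic oracle of order* $q\in\{1,2,3\}$ uses a fresh independent sample to estimate $\nabla^jf_i$ for $i=1,2,3$ and $1\le j\le\min\{i,q\}$. Each estimate is unbiased and has mean squared error at most $\sigma^2$. The *exact oracle* returns $\nabla^jf_i$ for $1\le j\le i$ without error.

Order three corresponds to Assumption 3.4 of [7]. We do not assume access to estimates of inverse Hessians, as is done in Assumptions 3.5–3.6 of [7]. All samples spent on linear systems are counted.

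### 3.2 Lower and upper bounds

Define

$$
\kappa=\min\{M,1/\epsilon\},\qquad \Lambda=\log_2(1/\epsilon),\qquad
\mathcal N_{\rm ex}=\frac{\kappa^3}{\epsilon^2},\qquad 
\mathcal N_q=\frac{\kappa^3}{\epsilon^2}\Big(\frac{\kappa^2}{\epsilon}\Big)^{8-2q}.
$$

Our main result is the following. Its proof occupies Appendices A and B.

**Theorem 3.1 (Lower bound).** *There are absolute constants $L,\Delta,\epsilon_0>0$ such that the following holds with $\mu=1/2$, for all $\epsilon\le\epsilon_0$, $M\in[1,\infty]$, $\sigma>0$, and $q\in\{1,2,3\}$. Consider any randomized algorithm that makes either*

1. *at most $\sigma^2\mathcal N_q/(8\Lambda^{30})$ calls to a stochastic oracle of order $q$, or*
2. *at most $\mathcal N_{\rm ex}/(8\Lambda^{12})$ calls to the exact oracle, which may also return $\nabla f(x)$.*

*Then there are a problem of sufficiently large dimension and an oracle, satisfying Assumptions 3.1–3.4, for which the output $\hat x$ satisfies $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $5/8$. In this problem, $z=(z_0,z_1,z_2)\in\mathbb R^3$ and*

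$$f_2(x,y,z)=\tfrac12\|y\|^2+z_0(z_1+z_2).$$

Algorithm 1 attains these bounds up to logarithmic factors, as proved in Appendix C.

**Theorem 3.2 (Upper bound).** *Fix $L,\mu,\Delta,\sigma>0$, and let $\epsilon\le1/2$ and $M\in[1,\infty]$. Under Assumptions 3.1–3.4, Algorithm 1 with $\alpha=c_1\epsilon/\kappa^3$ and $c_1$ sufficiently small can be implemented to return an $\epsilon$-stationary point with probability at least $3/4$. Including initialization, it uses $\tilde{\mathcal O}(\mathcal N_q)$ stochastic calls of order $q$, or $\mathcal O(\mathcal N_{\rm ex})$ exact calls. The constant $c_1$ and the hidden constants depend only on $L,\mu,\Delta,\sigma$.*

**Remark 3.1.** Let $M=\infty$, and suppose that a method solves the ML and LL problems exactly and takes $I$ steps using the resulting adjoint gradients. Applying part 2 of Theorem 3.1 to a uniformly chosen iterate gives, in the worst case,

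$$\frac1I\sum_{i<I}\mathbb E\|\nabla f(x^i)\|^2=\tilde\Omega(I^{-2/5}).$$

Hence the rate $\mathcal O(1/\sqrt I)$ does not hold uniformly once the inconsistent hypothesis is deleted, even without noise or inexactness.

**Remark 3.2.** The authors of [7] ask how much of the computational burden falls on the lowest level. Part 1 of Theorem 3.1 remains true if any prescribed number of additional exact queries to $f_1$ and $f_2$ are free. The lower bound therefore applies to the LL samples alone.

**Remark 3.3.** If $z(x,y)$ is affine, as in the quadratic test problem of [7], then $\bar f$ has a bounded Lipschitz Hessian for every $M$. The ill-conditioning exploited here requires a curved LL response.

## 4 Conclusion

Under the smoothness and convexity hypotheses of the TSG method, the ML objective cannot be Lipschitz. We determined, up to logarithmic factors, how the complexity depends on the multiplier bound that replaces this requirement, for exact oracles and for stochastic oracles of each order.

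Our lower bounds use a dimension that grows with $1/\epsilon$, and the quadratic $f_2$ in Theorem 3.1 is not jointly convex. We have not optimized the logarithmic factors. With four or more levels, several multipliers can grow at once, and finding the resulting exponents is a natural next question.

# Technical Appendices

## A A smooth binary search

In Appendices A and B, $C$ denotes an absolute constant that may change between occurrences. Fix smooth nondecreasing functions with compactly supported derivatives as follows:

- $\varphi:\mathbb R\to[0,1]$, with $\varphi=0$ on $(-\infty,1]$ and $\varphi=1$ on $[2,\infty)$;
- $\chi:\mathbb R\to[0,5]$, with $\chi=0$ on $(-\infty,1/2]$ and $\chi'\ge1$ on $[1,2]$;
- $\chi_0:\mathbb R\to[0,5]$, with $\chi_0'\ge1$ on $[-2,2]$.

Let $A_k=(10k+5)2^k$ and $t_k=\min\{2^k,\sqrt{\kappa2^k}\}$. Then

$$
t_0=1,\qquad \sqrt2\le t_k/t_{k-1}\le2,\qquad 2^k/t_k\ge\max\{1,t_k/\kappa\}. \tag{A.1}
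$$

We define $\Phi_k:\mathbb R^{2^k}\to\mathbb R$ recursively, starting from $\Phi_0=\chi_0$. For $k\ge1$, split $\xi=(\xi',\xi'')$ into halves. Let $a$ be the last entry of $\xi'$, called the *midpoint*, and let $b$ be the last entry of $\xi''$. Set

$$
\Phi_k(\xi)=\big(1-\varphi(a/t_k)\big)\Phi_{k-1}(\xi')+\varphi(a/t_k)\big(A_{k-1}+\Phi_{k-1}(\xi'')\big)+2^k\big(\chi(a/t_k)+\chi(b/t_k)\big). \tag{A.2}
$$

By induction, $0\le\Phi_k\le A_k$. Hence $A_{k-1}+\Phi_{k-1}(\xi'')\ge\Phi_{k-1}(\xi')$. A second induction shows that the sum of the first two terms in (A.2), and therefore $\Phi_k$, is nondecreasing in every entry.

Let $T=2^n$. Unrolling (A.2) gives

$$
\Phi_n=\sum_{k=0}^nH_k,\qquad H_k(\xi)=\sum_{|B|=2^k}\pi_B(\xi)\,e_k(\xi_B),
$$

where $B$ ranges over the dyadic intervals of $\{1,\ldots,T\}$. Here $e_0=\chi_0$ and

$$e_k=A_{k-1}\varphi(a/t_k)+2^k\big(\chi(a/t_k)+\chi(b/t_k)\big).$$

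The weight $\pi_B$ is the product of the factors $\varphi$ or $1-\varphi$ on the path from $\{1,\ldots,T\}$ to $B$.

An index has *rank* $k$ if it is an odd multiple of $2^{k-1}$. Thus the midpoints of intervals of size $2^k$ have rank $k$, and $T$ has rank $n+1$. Let $\Pi_j$ set all entries after the $j$-th to zero, with $\Pi_j$ the identity for $j\ge T$.

**Lemma A.1 (Properties of the search).**

*(a) For $0\le m\le4$, $\|\nabla^mH_k\|\le C(k+1)2^kt_k^{-m}$.*

*(b) If $|\xi_i|<1/4$ for all $i>j$, then near $\xi$ we have $H_0=H_0\circ\Pi_{j+1}$, and $H_k=H_k\circ\Pi_j$ for $k\ge1$.*

*(c) If $\xi_T\le2t_n$, then some index $i$ satisfies one of the following:*

- *(i) $\xi_i\le2t_k$ and $\partial_i\Phi_n(\xi)\ge2^k/t_k$ for some $k$;*
- *(ii) $\xi_i<-2$, and $\partial_{i'}\Phi_n(\xi)=0$ for every other index $i'$ of the same rank.*

**Proof.** **(Analysis of (a)):** The function $e_k$ satisfies the bound. We obtain $H_k$ from it by applying, for $l=k+1,\ldots,n$, the operation

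$$g\mapsto(1-\varphi(a/t_l))g(\xi')+\varphi(a/t_l)g(\xi'').$$

In the Leibniz expansion, the terms that do not differentiate $\varphi$ form a convex combination. Every other term gains a factor of at most $Ct_k/t_l$. Thus the operation multiplies $\max_{m\le4}t_k^m\sup\|\nabla^mg\|$ by at most $1+Ct_k/t_l$. The product of these factors is bounded by (A.1).

**(Analysis of (b)):** Near $\xi$, the quantities $\varphi(\xi_i/t_l)$ and $\chi(\xi_i/t_l)$ vanish for $i>j$. Hence all weights, and all $e_k$ with $k\ge1$, are unchanged when any of these entries are set to zero.

For $i\ge2$, the weight $\pi_{\{i\}}$ contains a factor $\varphi(\xi_{i-1}/t_l)$, coming from the smallest dyadic interval that contains $i-1$ and $i$. It therefore vanishes for $i\ge j+2$. This proves the claim for $H_0$.

**(Analysis of (c)):** We descend from $\{1,\ldots,T\}$, maintaining an interval $B$ of size $2^k$ whose last entry is at most $2t_k$ and whose weight equals one near $\xi$.

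Let $k\ge1$. If $a$ or $b$ lies in $[t_k,2t_k]$, the last term of (A.2) and monotonicity give (i). Otherwise $b<t_k\le2t_{k-1}$. We move to the left half if $a<t_k$ and to the right half if $a>2t_k$. Both moves preserve the two properties.

Suppose that we reach a singleton $\{i\}$, so that $\xi_i\le2$. If $\xi_i\ge-2$, then (i) holds with $k=0$. Otherwise, note that near $\xi$ the function $\Phi_n$ depends only on $\xi_T$ and the $n$ visited midpoints. These indices have distinct ranks and include $i$, which gives (ii). $\square$

## B Proof of Theorem 3.1

### B.1 The hard problem

Set $\delta=\Lambda^3\epsilon/\kappa^2$ and $\tau_k=\delta t_k$. Let $T=2^n$ be the largest power of two with

$$T\le\frac1{\kappa\delta^2\Lambda^6}=\frac{\kappa^3}{\epsilon^2\Lambda^{12}}.$$

We take $\epsilon$ sufficiently small throughout. Then, uniformly in $1\le\kappa\le1/\epsilon$, we have $T\ge\kappa$, $n\le5\Lambda$, and $\delta\le\tau_k\le\Lambda^{-3}$ for $k\le n$. Moreover, $\kappa^2\delta=\Lambda^3\epsilon$ is as small as needed.

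The variables are $x=(s,w)$, $y=(v,u)$, and $z=(z_0,z_1,z_2)$, where $s,u$ are scalars and $w,v\in(\mathbb R^d)^{n+1}$. Write $v_1,\ldots,v_{n+1}$ for the blocks of $v$. Let $U$ have orthonormal columns $U_1,\ldots,U_T$, with $U_i$ supported in the block given by the rank of $i$.

**(Layers):** Call $k\le n$ *fine* if $2^k\le\kappa$, and *coarse* otherwise. For fine $k$, let

$$
b_k(v)=\frac18\sum_{l=1}^{n+1}\Big(\sqrt{4^k+\|v_l/\delta\|^2}-\sqrt{4^{k+1}+\|v_l/\delta\|^2}\Big),
$$

and let $b_k=0$ for coarse $k$. With $\omega(v)=1-\varphi(\|v\|)$, define

$$h_k(v)=\delta^2\Lambda^{-2}\,\omega(v)\big(b_k(v)-H_k(U^\top v/\delta)\big).$$

Each summand of $b_k$ is $2^k$ times a fixed function of $v_l/\tau_k$, and this function and its derivatives are bounded. Lemma A.1(a) therefore gives $\|\nabla^mh_k\|\le C\Lambda^{-1}\delta^22^k\tau_k^{-m}$ for $m\le4$. Equivalently,

$$
\|\nabla^mh_k\|\le C\Lambda^{-1}\delta\tau_k^{1-m}\ \ (k\text{ fine}),\qquad
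\kappa\|\nabla^mh_k\|\le C\Lambda^{-1}\tau_k^{2-m}\ \ (k\text{ coarse}). \tag{B.1}
$$

Fix a smooth compactly supported $\zeta$ with $\zeta(t)=t$ on $[-1,1]$, and put $\zeta_\tau(t)=\tau\zeta(t/\tau)$. Fix a smooth nondecreasing $\vartheta$ on $[0,\infty)$ that equals $t^2/2$ on $[0,3]$ and is constant on $[4,\infty)$. Define

$$
h=\sum_{k\text{ fine}}h_k,\qquad 
R(v,u)=\sum_{k\text{ fine}}\zeta_{\tau_k}(u)h_k(v),\qquad 
G(v)=\frac{\vartheta(\|v\|)}{8\Lambda^2}+\kappa\sum_{k\text{ coarse}}h_k(v).
$$

By (B.1), $G$ and its first two derivatives are bounded by $C$, and

$$
|h|\le C\kappa\delta^2,\quad\|\nabla h\|\le C\delta,\quad\|\nabla^2h\|\le C,\quad
\|\nabla^mR\|\le C\delta(\kappa\delta)^{2-m}\ \ (m\le2). \tag{B.2}
$$

**(Coupling):** Let $\psi$ be a smooth radial map such that $\psi(w)=w$ for $\|w\|\le5$, and $\|\psi(w)\|$ is nondecreasing in $\|w\|$ and constant for $\|w\|\ge6$. Let $W$ be smooth, with $W=0$ on $[0,5]$, $W''>0$ on $(5,13)$, and $W''=0$ on $[13,\infty)$. Set

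$$Z(w,v)=C_0W(\|v\|)-\omega(v/6)\,\psi(w)^\top v.$$

The Hessian in $v$ of the second term is bounded and vanishes outside $6\le\|v\|\le12$. On that annulus, the Hessian of $W(\|v\|)$ is uniformly positive definite. We fix $C_0$ large enough that $Z$ is convex in $v$.

**(Objectives):** Let $\langle v\rangle=\sqrt{1+\|v\|^2}$. Define $a(s)=(\kappa/c_0)\varphi(\epsilon s)$, and define $\Gamma$ and $\Upsilon$ by $\Gamma(0)=\Upsilon(0)=0$ and

$$\Gamma'(s)=C_2\epsilon\big(1-\varphi(\epsilon s-3)\big),\qquad\Upsilon'(t)=(2/\kappa)\varphi(\kappa t-1).$$

The hard problem is

$$
\begin{aligned}
f_1&=-\Gamma(s)+\varphi(\epsilon s-2)\big(G(v)+\zeta(u)\big)+\Upsilon(\|w\|),\\
f_2&=\tfrac12\|y\|^2+z_0(z_1+z_2),\\
f_3&=\tfrac12\|z\|^2-\zeta_{C_1/\epsilon}(z_0)\,a(s)-c_0\zeta_{\langle v\rangle}(z_1)\,Z(w,v)
+c_0\sum_{k\text{ fine}}\zeta_{\tau_k}(z_2)\zeta_{\tau_k}(u)h_k(v).
\end{aligned}
$$

The absolute constants are chosen in the following order: $c_0\le1$ small, $C_1$ large, and $C_2$ large.

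### B.2 Properties of the hard problem

**Lemma B.1 (Admissibility).** *Assumptions 3.1–3.3 hold with $\mu=1/2$ and absolute constants $L,\Delta$.*

**Proof.** **(Smoothness):** The claims for $f_1$ and $f_2$ follow from the definitions and the bounds on $G$. We bound the derivatives of order $2\le m\le4$ of the three coupling terms in $f_3$.

- The first term has derivatives bounded by $C\epsilon^{m-2}$, because $\kappa\le1/\epsilon$.
- Both $\zeta_{\langle v\rangle}(z_1)$ and $Z$ have $j$-th derivatives bounded by $C\langle v\rangle^{1-j}$. Indeed, the former is supported in $|z_1|\le C\langle v\rangle$, and the latter is an affine function of $\|v\|$ alone for $\|v\|\ge13$. Their product has derivatives bounded by $C\langle v\rangle^{2-m}$.
- By (B.1), the last term has derivatives bounded by $C\Lambda^{-1}\sum_{k\text{ fine}}\delta\tau_k^{3-m}$. This is at most $C$, and at most $C\delta$ when $m=2$.

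**(LL response):** The function $f_3$ is separable in $z_0,z_1,z_2$. We have $|Z|\le C\langle v\rangle$ and $0\le a\le1/(c_0\epsilon)$. For $c_0$ small and $C_1$ large, each $\partial^2f_3/\partial z_i^2$ is therefore at least $1/2$.

With the same choices, $a\le C_1/\epsilon$, $|c_0Z|\le\langle v\rangle$, and $|c_0R|\le\delta$. Each cutoff in $z$ thus has derivative one at

$$z(x,y)=\big(a(s),\ c_0Z(w,v),\ -c_0R(v,u)\big),$$

so this point is the LL solution.

**(ML problem):** It follows that

$$\bar f(x,y)=\tfrac12\|y\|^2+\kappa\varphi(\epsilon s)\big(Z(w,v)-R(v,u)\big). \tag{B.3}$$

Since $Z$ is convex in $v$ and $\kappa\|\nabla^2R\|\le C\kappa\delta\le1/2$, this function is $1/2$-strongly convex in $y$.

**(Remaining bounds):** Both $\nabla f_2$ and $\nabla f_3$ vanish at the origin. Also, $f(0)=0$ and $f_1\ge-C$.

We have $Z-R\ge-C$ everywhere, with $Z-R=0$ at $y=0$. Comparing $\bar f(x,y(x))$ with $\bar f(x,0)=0$ gives $Z-R\le0$ at $y(x)$ when $\varphi(\epsilon s)>0$. When $\varphi(\epsilon s)=0$, we have $y(x)=0$. Hence $\nabla_zf_2=(z_1+z_2,z_0,z_0)$ has norm at most $C\kappa\le CM$ along the responses. $\square$

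Put $Q=G+\kappa h$ and $\Psi(v)=\frac12\|v\|^2-\frac12\kappa^2h(v)^2$. By (B.2),

$$\|\nabla^2\Psi-I\|\le C\kappa^3\delta^2\le\tfrac12,\qquad\|\nabla\Psi(v)-v\|\le C\kappa^3\delta^3\le\delta/8. \tag{B.4}$$

Thus $V=(\nabla\Psi)^{-1}$ is a diffeomorphism that moves points by at most $\delta/8$. It is the identity on $\{\|v\|\ge2\}$ and hence preserves $\{\|v\|<2\}$.

**Lemma B.2 (The reduced UL function).** *For all $(s,w)$,*

$$f(s,w)=-\Gamma(s)+\varphi(\epsilon s-2)\,Q(V(\kappa w))+\Upsilon(\|w\|). \tag{B.5}$$

**Proof.** The identity is immediate for $s\le3/\epsilon$. Otherwise, $\varphi(\epsilon s)=1$ in (B.3).

Suppose that $\|\kappa w\|\le5$, and take $v=V(\kappa w)$ and $u=\kappa h(v)$. Then $\|v\|\le5$ and $|u|\le C\kappa^2\delta^2\le\delta$. At this point,

$$\nabla_v\bar f=v-\kappa w-\kappa u\nabla h(v)=0,\qquad\partial_u\bar f=u-\kappa h(v)=0.$$

So $(v,u)=y(x)$, and $G(v)+\zeta(u)=Q(v)$.

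Suppose instead that $\|\kappa w\|>5$, so that $\|\kappa\psi(w)\|\ge5$. If the response had $\|v\|\le4$, its optimality condition would be $v-\kappa\nabla_vR=\kappa\psi(w)$, which contradicts (B.2). Hence $\|v\|>4$. There $R$ vanishes, so $u=0$, and $G(v)$ equals the constant $Q(V(\kappa w))$. $\square$

**Lemma B.3 (Large gradient).** *If $\|\kappa w\|\ge2$ or $|U_T^\top\kappa w|<\delta/8$, then $\|\nabla f(s,w)\|>\epsilon$.*

**Proof.** For $s\le4/\epsilon$, (B.5) and the boundedness of $Q$ give $\partial_sf\le-(C_2-C)\epsilon\le-2\epsilon$. We may therefore assume that $\varphi(\epsilon s-2)=1$.

If $t=\|\kappa w\|\ge2$, the radial derivative of $f$ in $w$ is $\kappa\vartheta'(t)/(8\Lambda^2)+\Upsilon'(\|w\|)$. Both terms are nonnegative. The first exceeds $\epsilon$ for $2\le t\le3$, and the second equals $2/\kappa\ge2\epsilon$ for $t\ge3$.

Now let $\|\kappa w\|<2$ and $v=V(\kappa w)$. Then $\nabla_wf=\kappa[\nabla^2\Psi(v)]^{-1}\nabla Q(v)$. It suffices to prove

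$$\|\nabla Q(v)\|\ge\frac{\kappa\delta}{10\Lambda^2}, \tag{B.6}$$

because (B.4) then gives $\|\nabla_wf\|\ge\Lambda\epsilon/15>\epsilon$.

**(Analysis of $1\le\|v\|<2$):** The term $\vartheta(\|v\|)/(8\Lambda^2)$ has gradient norm at least $1/(8\Lambda^2)$. By (B.1), the remaining terms contribute at most

$$\kappa\sum_k\|\nabla h_k\|\le C(\kappa\delta+\tau_n)\le C\Lambda^{-3}.$$

This gives (B.6).

**(Analysis of $\|v\|<1$):** Write $\tilde v=v/\delta$, $\xi=U^\top\tilde v$, and $\nu_l=\|\tilde v_l\|$. Let $K$ be the smallest power of two exceeding $\kappa$. The sum of the $b_k$ telescopes, so $Q=\kappa\delta^2\Lambda^{-2}\tilde Q(\tilde v)$ with

$$
\tilde Q(\tilde v)=\frac18\sum_l\Big(\sqrt{1+\nu_l^2}-\sqrt{K^2+\nu_l^2}+\frac{\nu_l^2}{2\kappa}\Big)-\Phi_n(U^\top\tilde v).
$$

We must show that $\|\nabla\tilde Q\|\ge1/10$. In block $l$, the gradient of the sum is $m_l\tilde v_l$, where

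$$(1+\nu_l^2)^{-1/2}\le8m_l\le(1+\nu_l^2)^{-1/2}+1/\kappa.$$

By (B.4), $|\xi_T|<1/4$, so Lemma A.1(c) supplies an index $i$. Let $l$ be its rank.

In case (i), (A.1) gives

$$U_i^\top\nabla\tilde Q=m_l\xi_i-\partial_i\Phi_n\le\frac18\Big(1+\frac{2t_k}\kappa\Big)-\frac{2^k}{t_k}\le-\frac58.$$

In case (ii), we have $\nu_l>2$, $\xi_i<0$, and $\partial_i\Phi_n\ge0$. The derivative of $\tilde Q$ along the unit vector $\tilde v_l/\nu_l$ is

$$m_l\nu_l-\frac{\xi_i\,\partial_i\Phi_n}{\nu_l}\ge\frac18\cdot\frac2{\sqrt5}>\frac1{10}.$$

This proves (B.6). $\square$

### B.3 The oracle and the information bound

We now use the random rotation and Bernoulli masking arguments of [2, 3]. A superscript $[j]$ means that $U$ is replaced by $U\Pi_j$. The bounds (B.1), (B.2), and (B.4), and Lemmas B.1–B.2, use only $\|U\|\le1$. They therefore remain valid after this replacement.

**(The oracle):** At a query with $\|v\|\le2$, let $j$ be the largest index with $|U_j^\top v|\ge\delta/4$. Put $j=0$ if there is no such index or if $\|v\|>2$. The layer $k=0$ is fine, so Lemma A.1(b) shows that, near the query,

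$$
f_1=f_1^{[j]},\qquad f_3=f_3^{[j+1]},\qquad 
f_3-f_3^{[j]}=c_0\zeta_\delta(z_2)\zeta_\delta(u)\big(h_0-h_0^{[j]}\big).
$$

By (B.1), the $m$-th derivative of the last expression has norm at most $\delta^{4-m}$ for $m\le3$.

Let $\rho=\min\{1,\delta^{8-2q}/\sigma^2\}$, and draw $\beta\sim\operatorname{Bernoulli}(\rho)$. The oracle returns the required derivatives of

$$f_1^{[j]},\qquad f_2,\qquad f_3^{[j]}+\frac\beta\rho\big(f_3^{[j+1]}-f_3^{[j]}\big). \tag{B.7}$$

These estimates are unbiased, with mean squared error at most $\delta^{8-2q}(1-\rho)/\rho\le\sigma^2$. The exact oracle is obtained by taking $\rho=1$. In both parts of the theorem, the budget $N$ satisfies $N\le T/(4\rho)$.

**(A simulated run):** Draw the columns of $U$ as independent uniformly random orthonormal frames in the blocks. Condition on the algorithm's seed and on the coins $\beta_1,\ldots,\beta_N$. Put $J_t=\beta_1+\cdots+\beta_t$.

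In the simulated run, we answer query $t$ by (B.7), but compute $j$ using only the first $J_{t-1}$ columns. In part 2, where $J_t=t$, we also return $\nabla f^{[t]}(x)$. By induction, query $t$ depends only on the first $J_{t-1}$ columns, and its answer depends only on the first $J_t$ columns.

Let $\mathcal E$ be the event that $|U_i^\top e|<\delta/8$ in each of the following cases for which $\|e\|\le2$:

- $e$ is the vector $v$ or $\kappa w$ of query $t$, and $i>J_{t-1}$;
- $e$ is the vector $\kappa\hat w$ of the output, and $i>J_N$.

Given the columns on which $e$ depends, $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Hence $\mathbb E(U_i^\top e)^2\le4/(d-T)$. Markov's inequality and a union bound give, for $d$ large,

$$\mathbb P(\mathcal E^c)\le\frac{256(2N+1)T}{\delta^2(d-T)}\le\frac18.$$

**(Comparison with the real run):** On $\mathcal E$, every simulated index $j$ equals the true one. The answers (B.7) therefore agree with the real answers.

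The additional answer in part 2 also agrees. If $\|\kappa w\|>2$, then (B.5) is locally independent of $U$. Otherwise, (B.4) gives $|U_i^\top V(\kappa w)|<\delta/4$ for $i\ge t$. By Lemma A.1(b), $\Psi$ and $Q$ coincide with $\Psi^{[t]}$ and $Q^{[t]}$ near $V(\kappa w)$. Since $\nabla\Psi^{[t]}$ is injective, $V=V^{[t]}$ near $\kappa w$. Thus $\nabla f(x)=\nabla f^{[t]}(x)$.

**(Conclusion):** Since $\mathbb EJ_N\le T/4$, we have $J_N<T$ with probability at least $3/4$. With probability at least $5/8$, both this event and $\mathcal E$ occur, and Lemma B.3 gives $\|\nabla f(\hat x)\|>\epsilon$. Averaging over $U$ yields a fixed problem with this property. This proves Theorem 3.1.

For Remark 3.2, treat each additional query to $f_1$ or $f_2$ as a call with $\beta=0$, and increase $d$ to accommodate the larger union bound. $\square$

## C Proof of Theorem 3.2

In this appendix, the constants $c,C>0$ depend only on $L,\mu,\Delta,\sigma$. Let $\mathcal B=\{x:\|x\|\le4\Delta/\epsilon+1\}$.

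### C.1 Local regularity

**Lemma C.1 (Regularity near the responses).** *For $x\in\mathcal B$, the following hold on the ball of radius $c/\kappa$ around $(x,p(x))$:*

- *$\nabla^2\mathcal L$ is bounded by $C$ and is $C$-Lipschitz;*
- *$\|[\nabla^2_{pp}\mathcal L]^{-1}\|\le C\kappa$, and $\mathcal G$ is $C\kappa^2$-Lipschitz;*
- *$\|p-p(x)\|\le C\kappa\|r(x,p)\|$.*

*Moreover, on $\mathcal B$, the map $p(\cdot)$ is $C\kappa$-Lipschitz and $\nabla f$ is $C\kappa^3$-Lipschitz.*

**Proof.** Strong convexity of $f_3$ gives $\|z(x,y)\|\le C(1+\|x\|+\|y\|)$. Hence $\|\nabla_y\bar f(x,0)\|\le C(1+\|x\|)$, and strong convexity of $\bar f$ gives $\|y(x)\|\le C(1+\|x\|)$. Along the responses over $\mathcal B$, we obtain

$$\|\nabla_zf_2\|\le C\min\{M,1+\|x\|\}\le C\kappa.$$

Thus $\|\lambda(x)\|\le C$, and Assumption 3.1 gives the first claim.

At $(x,p(x))$, write

$$
\nabla^2_{pp}\mathcal L=\begin{pmatrix}H&-E^\top\\-E&0\end{pmatrix},\quad 
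E=\begin{pmatrix}\nabla^2_{zy}f_3&\nabla^2_{zz}f_3\end{pmatrix},\quad 
Y=\begin{pmatrix}I\\-[\nabla^2_{zz}f_3]^{-1}\nabla^2_{zy}f_3\end{pmatrix}.
$$

The columns of $Y$ span $\ker E$. Differentiate the identity $\kappa^{-1}\bar f(x,y)=\mathcal L(x,y,z(x,y),\lambda(x))$ twice in $y$. Since $\nabla_z\mathcal L=0$ at the response, we get

$$Y^\top HY=\kappa^{-1}\nabla^2_{yy}\bar f\succeq(\mu/\kappa)I.$$

To solve $Hd-E^\top\nu=b_1$ and $-Ed=b_2$, take $d=d_0+Ye$ with $d_0=(0,-[\nabla^2_{zz}f_3]^{-1}b_2)$. Then $Y^\top HYe=Y^\top(b_1-Hd_0)$, so $\|d\|\le C\kappa\|b\|$. The rows corresponding to $z$ determine $\nu$ and give $\|\nu\|\le C\kappa\|b\|$. This bounds the inverse at the center, and the Lipschitz continuity of $\nabla^2\mathcal L$ extends the bound to the ball.

The bound on $\mathcal G$ follows from (2.1), from $\|\nabla f_1\|\le L$, and from the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Taylor's formula gives

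$$\|p-p(x)\|\le C\kappa\big(\|r(x,p)\|+\|p-p(x)\|^2\big),$$

which yields the third claim for $c$ small. Finally, implicit differentiation gives $\|\nabla p\|\le C\kappa$, and composition with $\mathcal G$ gives the bound for $\nabla f$. $\square$

### C.2 The outer iteration

**Lemma C.2 (Number of iterations).** *Suppose that all computations in Algorithm 1 meet their tolerances and $c_1$ is sufficiently small. Then the algorithm returns an $\epsilon$-stationary point after at most $4\Delta/(\alpha\epsilon)=\mathcal O(\kappa^3\epsilon^{-2})$ steps, and every step satisfies $\|(d_x,d_p)\|\le C\kappa\alpha$.*

**Proof.** Let $C_*$ bound $\|\nabla^2\mathcal L\|$ in Lemma C.1. We show by induction that, after Step 1, we have $f(x^i)\le f(0)-i\alpha\epsilon/4$ and

$$
\|p^i-p(x^i)\|\le c/\kappa,\qquad\|r(x^i,p^i)\|\le(2+2C_*)\alpha,\qquad\|\tilde r^i-r(x^i,p^i)\|\le\alpha. \tag{C.1}
$$

These statements hold at $i=0$. The constants below do not depend on $c_1$.

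**(Descent):** The bound on $f(x^i)$ gives $i\alpha\le4\Delta/\epsilon$, so $x^i$ and $x^{i+1}$ lie in $\mathcal B$. Lemma C.1 and (C.1) give $\|p^i-p(x^i)\|\le C\kappa\alpha$. Therefore

$$\|\tilde g^i-\nabla f(x^i)\|\le\epsilon/8+C\kappa^3\alpha\le\epsilon/4.$$

A returned point is thus $\epsilon$-stationary. If the algorithm continues, then

$$f(x^{i+1})-f(x^i)\le-\alpha\epsilon/2+C\kappa^3\alpha^2\le-\alpha\epsilon/4.$$

**(Residual):** We have $\|(d_x,d_p)\|\le C\kappa\alpha$. Hence $\|p^{i+1}-p(x^{i+1})\|\le C\kappa\alpha\le c/\kappa$. By Taylor's formula and Step 3,

$$\|r(x^{i+1},p^{i+1})\|\le\alpha+2C_*\alpha+C\kappa^2\alpha^2\le(2+2C_*)\alpha.$$

**(Tracking):** Each execution of Step 4 increases the error of $\tilde r$ by at most $C\kappa^2\alpha^2$. Between two refreshes, the total increase is at most $C\kappa^4\alpha^2=Cc_1\kappa\epsilon\,\alpha$. This is at most $\alpha/2$, because $\kappa\epsilon\le1$. The induction is complete, and the bound on the number of steps follows from the descent. $\square$

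### C.3 Stochastic linear algebra

For a random vector $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**(Products):** The blocks of $\nabla^2\mathcal L\,d$ are sums of vectors $\nabla^jf_i[d_1,\ldots,d_{j-1}]$ with $j\le i$. If $j\le q$, one call estimates such a vector without bias.

If $j>q$, apply $j-q$ nested forward differences of length $c\eta$ to $\nabla^qf_i$ along the normalized directions. Since $\nabla^jf_i$ is Lipschitz, the bias is $\mathcal O(c\eta)\prod_l\|d_l\|$. The variance is $\mathcal O(\eta^{-2(j-q)})\prod_l\|d_l\|^2$.

By averaging, for $0<\eta\le\eta'\le1$ and bounded $\lambda$, we can estimate $\nabla^2\mathcal L\,d$ with bias at most $\eta\|d\|$ and root mean squared error at most $\eta'\|d\|$ using

$$\mathcal O\big(\eta^{-(6-2q)}(\eta')^{-2}\big)\ \text{calls}. \tag{C.2}$$

The residual $r$ involves only derivatives of order at most two. Estimating it to accuracy $\eta$ costs $\mathcal O(\eta^{-2})$ calls if $q\ge2$, and $\mathcal O(\eta^{-4})$ calls if $q=1$.

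**Lemma C.3 (Indefinite linear systems).** *Let $A$ be symmetric, with $\|A\|\le1$ and $\|A^{-1}\|\le K$, where $K\ge2$. Suppose that each fresh evaluation $\mathcal A(d)$ estimates $Ad$ with bias at most $\eta\|d\|$ and root mean squared error at most $K\eta\|d\|$. Starting from $v_0=0$, set*

$$s_t=\mathcal A(v_t)-b,\qquad v_{t+1}=v_t-\mathcal A(s_t).$$

*If $K^2\le n\le1/(24\eta)$, then*

$$\|v_n-A^{-1}b\|_2\le\Big(2e^{-n/K^2}+24\eta\sqrt{n(1+\ln n)}\Big)\|A^{-1}b\|.$$

**Proof.** Put $D=\|A^{-1}b\|$, $\theta=1-K^{-2}$, $S=I-A^2$, and $E=24\eta\sqrt{n(1+\ln n)}\,D$. Then $E\le D$, $\|S\|\le\theta$, and $\|S^jA\|\le(j+1)^{-1/2}$.

The error $e_t=v_t-A^{-1}b$ satisfies

$$e_t=S^te_0-\sum_{i<t}S^{t-1-i}Aa_i-\sum_{i<t}S^{t-1-i}a_i',$$

where $a_i=\mathcal A(v_i)-Av_i$ and $a_i'=\mathcal A(s_i)-As_i$.

We prove $\|e_t\|_2\le2\theta^tD+E$ by induction on $t\le n$. For $i<t$, the hypothesis gives $\|v_i\|_2\le4D$. Since $s_i=Ae_i+a_i$, it also gives $\|s_i\|_2\le2\theta^iD+2E$.

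Split each sum into conditional means and orthogonal martingale differences. The first sum has norm at most

$$4D\big(2\eta\sqrt n+K\eta\sqrt{1+\ln n}\big)\le E/2.$$

The second has norm at most

$$(n\eta+K\eta\sqrt n)(2\theta^{t-1}D+2E)\le\theta^tD+E/2.$$

Adding $\|S^te_0\|\le\theta^tD$ completes the induction. $\square$

Apply the lemma to a constant multiple of $\nabla^2_{pp}\mathcal L$, with $K=\Theta(\kappa)$, $n=\tilde\Theta(\kappa^2)$, and $\eta=\tilde\Theta(\epsilon/\kappa^2)$. By (C.2) with $\eta'=K\eta$, a relative error $c\epsilon/\kappa$ costs

$$\tilde{\mathcal O}(P)\ \text{calls},\qquad P:=(\kappa^2/\epsilon)^{8-2q}. \tag{C.3}$$

### C.4 Counting the calls

**(Confidence):** We use the majority device of [10]. Repeat a routine whose root mean squared error is at most $\tau/6$ a total of $\mathcal O(\log(1/\gamma))$ times. Select an output that lies within $2\tau/3$ of more than half of the outputs.

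With probability at least $1-\gamma$, more than half of the outputs are within $\tau/3$ of the target. In that case a selection exists and has error at most $\tau$. Only polynomially many estimates in $1/\epsilon$ are needed. At a logarithmic extra cost, all tolerances therefore hold with probability at least $3/4$. We stop the algorithm if it exceeds the budget below.

**(Steps 2–4):** Step 2 consists of three computations:

- estimating $\nabla f_1$ to accuracy $c\epsilon/\kappa$;
- solving one linear system to relative accuracy $c\epsilon/\kappa$;
- multiplying its solution, of norm $\mathcal O(\kappa)$, by $\nabla^2_{xp}\mathcal L$ to accuracy $c\epsilon$.

For $c$ small, the total error is at most $\epsilon/8$. Step 3 is a linear solve to relative accuracy $c/\kappa$. Step 4 is one product to relative accuracy $c\kappa\alpha=\Theta(\epsilon/\kappa^2)$. By (C.2) and (C.3), these steps cost $\tilde{\mathcal O}(P)$ calls per iteration.

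**(Step 1):** There are $\mathcal O(\mathcal N_{\rm ex}/\kappa^2)$ refreshes. Each costs $\tilde{\mathcal O}(\alpha^{-2})$ calls if $q\ge2$, and $\tilde{\mathcal O}(\alpha^{-4})$ calls if $q=1$. Both costs are $\tilde{\mathcal O}(\kappa^2P)$.

**(Initialization):** The point $y(0)$ lies in a ball of radius $C$, on which $\bar f(0,\cdot)$ has condition number at most $C$. Projected gradient descent with gradient errors $c\alpha$ finds it to accuracy $\mathcal O(c\alpha)$ in $\mathcal O(\log(1/\alpha))$ steps.

Each gradient requires $z(0,y)$ and $[\nabla^2_{zz}f_3]^{-1}\nabla_zf_2$ to accuracy $\Theta(\alpha)$. These are minimizers, of norm at most $C$, of $f_3(0,y,\cdot)$ and of a quadratic with Hessian $\nabla^2_{zz}f_3$. Both functions have condition number at most $L/\mu$, so the same method finds them. Thus $p^0$ requires $\mathcal O(\log^2(1/\alpha))$ estimates of gradients and Hessian-vector products, each costing as much as a refresh.

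The total is $\tilde{\mathcal O}(\mathcal N_{\rm ex}P)=\tilde{\mathcal O}(\mathcal N_q)$. With the exact oracle, each iteration needs one call and the initialization needs $\mathcal O(\log^2(1/\epsilon))$ calls, for a total of $\mathcal O(\mathcal N_{\rm ex})$. This proves Theorem 3.2. $\square$
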